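# Local Minima of Spectral Rounding: Saddles for Eigenvalue Sums and Traps for the $k$-th Eigenvalue

Claude

*Autonomous unpublished manuscript*

## 1 Abstract

Spectral rounding cuts a graph into $k$ pieces by changing its edge weights until the $k$ smallest eigenvalues of the normalized Laplacian vanish. We ask whether the quantity it decreases can have a local minimum at a connected graph. The answer depends on how the eigenvalues are combined. For the sum or the product of $\lambda_2,\dots,\lambda_k$, every stationary weighting with $\lambda_k<1$ is a strict saddle, and the threshold 1 is sharp. The same holds for every finite $p$-norm once the graph has more than a constant times $pk/(1-\lambda_k)^2$ vertices. For $\lambda_k$ itself it fails. We construct unweighted graphs that are strict local minima of $\lambda_k$, with $\lambda_k$ arbitrarily small and with arbitrarily many vertices per piece.

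## 2 Introduction

Most spectral methods for the normalized cut [15] embed the graph once and then separate the embedded points. The spectral rounding method of Miller and Tolliver [12] changes the graph instead. It measures a weighting by a norm of its small eigenvalues, and accepts a new weighting whenever that norm goes down. Two questions follow. First, can the reweighting rule come to rest on a connected graph? Second, if it does, could some other small change of the weights still make progress?

The first question has an easy answer. On a uniformly weighted cycle with $k=3$, the nonconstant eigenvectors are a sine and a cosine. The multi-valuation rule of [12, §4.3] then treats all edges alike and only rescales the weights, however small $\lambda_3$ may be. This obstructs the termination argument for several eigenvectors, which is begun in [12, §4.7] and left unfinished.

The second question is the subject of this paper. A local minimum of the norm stops every rule that takes short steps. A strict saddle is far less harmful, since gradient descent from a random start avoids such points under standard hypotheses [9].

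### 2.1 Problems and Results

Let $G$ be a connected graph on $n$ vertices with positive edge weights $w$. Let $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$ be the eigenvalues of its normalized Laplacian. For $k\ge2$ we consider the power means

$$\|w\|_{k,p}=\Big(\frac1{k-1}\sum_{i=2}^k\lambda_i^p\Big)^{1/p},\qquad 0\le p\le\infty, \tag{2.1}$$

where $p=0$ gives the geometric mean and $p=\infty$ gives $\lambda_k$. The cases $p=1$ and $p=\infty$ are proposed as norms in [12, §4.3 and §4.8]. The multi-valuation rule, which weights the $i$-th eigenvector by $1/\lambda_i$, corresponds to $p=0$.

**Definition 1.** *A weighting $w$ is* **unstable** *if there are a constant $c>0$ and weightings $w'\ne w$, arbitrarily close to $w$, such that*

$$\|w'\|_{k,p}\le\|w\|_{k,p}-c\,|w'-w|^2 .$$

*Otherwise it is* **stable**.

Every local minimum, strict or not, is stable. Where the norm is smooth, instability means that the gradient is nonzero or the Hessian has a negative eigenvalue.

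**Theorem 1.** *If $0\le p\le1$, every weighting with $\lambda_k<1$ is unstable.*

The threshold is sharp, because every weighting of a star has $\lambda_2=\dots=\lambda_{n-1}=1$.

**Theorem 2.** *If $1<p<\infty$, every weighting with $\lambda_k<1$ and*

$$n>\frac{48(p+1)k}{(1-\lambda_k)^2}$$

*is unstable.*

For $p=\infty$, no bound on $\lambda_k$ and $k/n$ is enough. Write $\mathbf 1$ for the all-ones vector.

**Theorem 3.** *For every integer $r\ge3$ there are a connected vertex-transitive graph $G$ and an index $k\le n/2^r$ with the following properties.*

*I. The uniform weighting has $\lambda_k(\mathbf 1)=2/(r+2)$, while $\inf_w\lambda_k(w)=0$.*

*II. There are $c,\rho>0$ such that $\lambda_k(\mathbf 1+\Delta)\ge\lambda_k(\mathbf 1)+c|\Delta|$ whenever $\sum_e\Delta_e=0$ and $|\Delta|\le\rho$.*

*III. Every neighborhood of $\mathbf 1$ contains a local minimum of $\|\cdot\|_{k,p}$ for all sufficiently large finite $p$.*

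The condition $\sum_e\Delta_e=0$ only removes uniform rescaling, which changes no eigenvalue. Part III shows that the size condition in Theorem 2 must grow with $p$.

These theorems describe the norms. They make no claim about the running time of a particular rule or the quality of its final cut. We also leave open the least $p$ for which a local minimum with $\lambda_k<1$ exists.

### 2.2 Eigenvalues as Functions of the Weights

Miller and Tolliver show that a single simple eigenvalue in $(0,1)$ can always be lowered to first order [12, Lemmas 2, 3 and 5]. The cycle shows that first order is not enough for several eigenvalues. Theorem 3 shows that the largest member of a multiple eigenvalue may be impossible to lower by any small change.

Weights are also driven toward disconnection in [1, 13], using the unnormalized Laplacian. There each eigenvalue is monotone in the weights and the sum of the smallest ones is concave. Normalization destroys both properties; for example, deleting an edge can raise $\lambda_2$ [3]. Work on conformal rigidity [16, 2] asks when uniform weights *maximize* the small unnormalized eigenvalues or their sums. That is a convex problem, decided by first-order conditions. We know of no earlier result that rules out or exhibits local minima of (2.1) for general $k$.

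Several ingredients of our proofs are borrowed. Lemma 2 is a discrete form of the correspondence between critical metrics and maps into spheres and ellipsoids [4, 14]. Averaging a second variation, as in §4.2, follows Lawson and Simons [8]. The degree-preserving directions of §4.3 come from matching theory [11]. The deformation in §4.4 resembles the Peierls distortion [7] and uses the inverse theory of periodic Jacobi matrices [17, 5]. The splitting of a lamplighter graph into operators on its base, used in §5, is familiar from [10].

## 3 Preliminaries

All graphs are simple and connected. We write $W$ for the **weighted adjacency matrix**, $D=\mathrm{diag}(d_u)$ for the **degree matrix**, $L=D-W$ for the **Laplacian**, and $P=D^{-1}W$. Fix eigenvectors $f_1,\dots,f_n$ with $Lf_i=\lambda_iDf_i$, orthonormal for the inner product $f^TDg$. The vector $f_1$ is constant, and $\lambda_n\le2$. Eigenvalues may be repeated, and any choice of basis will do.

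A **direction** is a real function $\Delta$ on the edges. It has matrices $W_\Delta$, $D_\Delta$ and $L_\Delta$, defined as for a weighting.

For finite $p$ let $h(x)=x^p/p$, or $h(x)=\log x$ if $p=0$, and put

$$\Phi(w)=\sum_{i=2}^kh(\lambda_i).$$

The norm (2.1) is a smooth function of $\Phi$ with positive derivative, so we may test stability with $\Phi$. For $2\le i,j\le k$ define

$$\omega_i=h'(\lambda_i)=\lambda_i^{p-1},\qquad \omega_{ij}=\frac{\omega_i-\omega_j}{\lambda_i-\lambda_j},$$

with $\omega_{ij}=h''(\lambda_i)$ when $\lambda_i=\lambda_j$.

We use three standard facts; see [6].

First, restrict the forms $L$ and $D$ to a $k$-dimensional subspace. The $i$-th eigenvalue of the restricted pair, called a **Ritz value**, is at least $\lambda_i$.

Second, let $Y(t)=\mathrm{diag}(\lambda_2,\dots,\lambda_k)+tY'+t^2Y''+O(t^3)$, not necessarily symmetric. Expanding the resolvent in Cauchy's formula gives

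$$\operatorname{tr}h(Y(t))=\Phi(w)+t\sum_i\omega_iY'_{ii}+t^2\Big(\sum_i\omega_iY''_{ii}+\frac12\sum_{i,j}\omega_{ij}Y'_{ij}Y'_{ji}\Big)+O(t^3). \tag{3.1}$$

Third, if $\lambda=\lambda_k<\lambda_{k+1}$ has eigenspace $\mathcal E$, then

$$\lambda_k(w+\Delta)=\lambda+\max_{0\ne f\in\mathcal E}\frac{f^T(L_\Delta-\lambda D_\Delta)f}{f^TDf}+O(|\Delta|^2). \tag{3.2}$$

## 4 Escaping from Stationary Weightings

Throughout this section $p$ is finite and $\lambda_k<1$. §4.1 derives the conditions that a stable weighting must satisfy. §4.2 proves Theorem 2 by changing a single edge. §4.3 reduces Theorem 1 to odd cycles, and §4.4 treats them.

### 4.1 Two Conditions for Stability

For a direction $\Delta$ put $K_{ji}=f_j^T(L_\Delta-\lambda_iD_\Delta)f_i$ and $C_{ij}=f_i^TD_\Delta f_j$. Define

$$q(\Delta)=\frac12\sum_{i,j=2}^k\omega_{ij}K_{ij}K_{ji}-\sum_{i=2}^k\sum_{j=1}^k\omega_iC_{ij}K_{ji}-\frac12\sum_{i=2}^k\sum_{j>k}\omega_iK_{ji}^2 . \tag{4.1}$$

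**Lemma 1.** *For every direction $\Delta$,*

$$\Phi(w+t\Delta)\le\Phi(w)+t\sum_{i=2}^k\omega_iK_{ii}+t^2q(\Delta)+O(|t|^3).$$

*Hence a stable weighting has $\sum_{i=2}^k\omega_iK_{ii}=0$ and $q(\Delta)\ge0$ for every $\Delta$.*

*Proof.* For $i\le k$ take the test vector

$$g_i=f_i-\frac t2\sum_{j>k}K_{ji}f_j .$$

Since $K_{j1}=0$, the vector $g_1$ is constant. Let $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_k)$, and in this proof let $K$ and $C$ denote the leading $k\times k$ blocks. On the test vectors, the degree and Laplacian forms of $w+t\Delta$ have matrices

$$I+tC+t^2D_2\quad\text{and}\quad\Lambda+t(K+C\Lambda)+t^2L_2$$

up to $O(t^3)$, for some $D_2$ and $L_2$. The Ritz values are therefore the eigenvalues of a matrix

$$\Lambda+tK+t^2(L_2-D_2\Lambda-CK)+O(t^3).$$

Its first column vanishes exactly, because $g_1$ is constant. So the nonzero Ritz values are the eigenvalues of its block $2\le i,j\le k$. Direct expansion gives

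$$(L_2-D_2\Lambda)_{ii}=\sum_{j>k}\Big(\frac{\lambda_j-\lambda_i}4-1\Big)K_{ji}^2\le-\frac12\sum_{j>k}K_{ji}^2 .$$

Now apply (3.1), and recall that $h$ is increasing. □

The first condition says that on every edge $uv$,

$$\frac{\sum_{i=2}^k\omega_i\,(f_i(u)-f_i(v))^2}{\sum_{i=2}^k\omega_i\lambda_i\,(f_i(u)^2+f_i(v)^2)}=1, \tag{4.2}$$

in the sense that numerator and denominator agree. For $p=0$ these are the fractions of [12, Lemma 8]. To interpret them, define

$$F_u=\big(\sqrt{\omega_i}\,f_i(u)\big)_{i=2}^k,\qquad M=\mathrm{diag}(1-\lambda_2,\dots,1-\lambda_k).$$

Then $0\prec M\prec I$, and the eigenvector equations read $\sum_vP_{uv}F_v=MF_u$.

**Lemma 2.** *If $w$ is stable, there is $c_0>0$ such that $\langle F_u,MF_u\rangle=c_0$ for every vertex $u$, and $\langle F_u,F_v\rangle=c_0$ for every edge $uv$.*

*Proof.* Put $y_u=\langle F_u,MF_u\rangle$. Equation (4.2) rearranges to $2\langle F_u,F_v\rangle=y_u+y_v$. Averaging over $v$ with weights $P_{uv}$ gives $2y_u=y_u+(Py)_u$. Thus $Py=y$, and $y$ is constant. The constant is positive because $M\succ0$ and $F\ne0$. □

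### 4.2 Reweighting a Single Edge

When $p>1$ the first sum in (4.1) can be positive. Averaged over the edges, it is governed by $k$, while the last sum is governed by $n$.

*Proof of Theorem 2.* Suppose that $w$ is stable, and let $\Delta$ be the indicator of an edge $uv$. Put $a_i=f_i(u)-f_i(v)$ and $s_i=f_i(u)+f_i(v)$. Then

$$2C_{ij}=a_ia_j+s_is_j,\qquad 2K_{ji}=(2-\lambda_i)a_ia_j-\lambda_is_is_j .$$

Let $\epsilon_1=|s_1|$ and $\epsilon_i=(a_i^2/\lambda_i+s_i^2)^{1/2}$ for $i\ge2$. Set

$$\sigma=\sum_{i=2}^k\lambda_i^p\epsilon_i^2,\qquad\kappa=\sum_{j=1}^k\epsilon_j^2,\qquad\mu=1-\lambda_k .$$

Lemma 2 gives $\sigma>0$. By Cauchy–Schwarz, for $i,j\le k$,

$$|K_{ji}|\le\max\big(\sqrt{\lambda_i\lambda_j},\lambda_i\big)\,\epsilon_i\epsilon_j . \tag{4.3}$$

We bound the three terms of (4.1) in turn.

Since $0\le\omega_{ij}\le p\max(\lambda_i,\lambda_j)^{p-2}$, the first term is at most

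$$\frac p2\sum_{i,j=2}^k\max(\lambda_i,\lambda_j)^p\epsilon_i^2\epsilon_j^2\le p\,\sigma\kappa .$$

For the second term, expand

$$-4C_{ij}K_{ji}=-(2-\lambda_i)a_i^2a_j^2-2(1-\lambda_i)a_is_i\,a_js_j+\lambda_is_i^2s_j^2 .$$

The middle summand contributes nothing, since Lemma 2 gives

$$\sum_i\omega_i(1-\lambda_i)a_is_i=\langle F_u,MF_u\rangle-\langle F_v,MF_v\rangle=0.$$

So the second term is at most $\sigma\kappa/4$.

For the third term, Parseval's identity gives

$$\sum_{i=2}^k\sum_{j=1}^n\omega_iK_{ji}^2=\frac{|MF_u-F_v|^2}{d_u}+\frac{|MF_v-F_u|^2}{d_v}.$$

By (4.3), the indices $j\le k$ contribute at most $\sigma\kappa$ to the left side. To bound the right side, write the first-order condition as

$$\beta:=\sum_i\omega_i\lambda_is_i^2=\sum_i\omega_i(2-\lambda_i)a_i^2 .$$

In particular $\sigma\le2\beta$. The vector $2(MF_u-F_v)$ has coordinates $\sqrt{\omega_i}\,((2-\lambda_i)a_i-\lambda_is_i)$. By the triangle inequality its length is at least

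$$\big(\sqrt{1+\mu}-\sqrt{1-\mu}\big)\sqrt\beta\ge\mu\sqrt\beta .$$

Hence $|MF_u-F_v|^2\ge\mu^2\sigma/8$, and likewise with $u$ and $v$ exchanged.

Collecting the bounds,

$$0\le\frac{q(\Delta)}\sigma\le(p+1)\kappa-\frac{\mu^2}{16}\Big(\frac1{d_u}+\frac1{d_v}\Big).$$

Multiply by $w_{uv}$ and sum over the edges. We have $\sum w_{uv}a_i^2=\lambda_i$, $\sum w_{uv}s_i^2=2-\lambda_i$, and $\sum w_{uv}(1/d_u+1/d_v)=n$. It follows that $0\le3(p+1)k-\mu^2n/16$, contrary to the hypothesis. □

### 4.3 Reduction to Odd Cycles

Now let $p\le1$ and suppose that $w$ is stable. Define the symmetric matrix

$$\Gamma_{uv}=c_0-\langle F_u,F_v\rangle .$$

By Lemma 2 it vanishes on edges. Its diagonal is negative because $M\prec I$. Moreover,

$$\sum_xP_{ux}\Gamma_{xv}=c_0-\langle MF_u,F_v\rangle=\tfrac12\langle F_u-F_v,M(F_u-F_v)\rangle . \tag{4.4}$$

**Lemma 3.** *Every vertex has at least two neighbors. If $u\ne v$ have a common neighbor, then $F_u\ne F_v$.*

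*Proof.* No two vertices satisfy $F_z=MF_u$, since this would give $c_0=\langle F_u,M^3F_u\rangle<c_0$. A vertex $u$ with only one neighbor $z$ would satisfy exactly that equation.

Suppose that $F_u=F_v$ and that $z$ is a common neighbor. Let $\Delta$ be $1$ on $zu$, $-1$ on $zv$, and zero elsewhere. Then $K_{ji}=0$ for all $i,j\le k$. The inequality $q(\Delta)\ge0$ forces $K_{ji}=0$ for $j>k$ as well. Thus $(L_\Delta-\lambda_iD_\Delta)f_i=0$ for $i\le k$. The coordinate at $u$ says that $F_z=MF_u$, which is impossible. □

**Lemma 4.** *If $D_\Delta=0$, then the matrix $D^{-1}W_\Delta\Gamma$ is symmetric.*

*Proof.* Here $C=0$, and $K_{ji}=-f_j^TW_\Delta f_i$ is symmetric. Since $\omega_{ij}\le0$, every summand of (4.1) is nonpositive, so all of them vanish. Hence $K_{ji}=0$ for $i\le k<j$, and $\omega_iK_{ij}=\omega_jK_{ij}$ for $2\le i,j\le k$. Using $W_\Delta\mathbf 1=0$, we get

$$D^{-1}W_\Delta\Gamma=\sum_{i,j=2}^k\omega_iK_{ji}\,f_jf_i^T,$$

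which is symmetric. □

**Lemma 5.** *The graph $G$ is an odd cycle.*

*Proof.* Suppose not. We first find a direction with $D_\Delta=0$ whose support has few chords.

If $G$ has an even cycle, take a shortest one and let $\Delta$ alternate between $1$ and $-1$ along it. Every chord splits this cycle into two arcs of even length. If its length is $g\ge6$, it has at most one chord. Indeed, two noncrossing chords would shortcut two edge-disjoint even arcs and give a shorter even cycle. Two crossing chords, joined by opposite arcs, would give two even cycles of total length $g+4<2g$.

If $G$ has no even cycle, each of its blocks is an edge or an odd cycle. By Lemma 3 it has at least two cycles. Join two of them by a shortest path, possibly of length zero. This subgraph is induced, since an extra edge would either shorten the path or create a new cycle sharing an edge with one of the two. Let $\Delta$ alternate between $\pm1$ around each cycle, with equal signs at the attachment vertex. Let it alternate between $\pm2$ along the path. The signs can be chosen so that $D_\Delta=0$.

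In either case let $T$ be the vertex set of the support, and put $S=D^{-1}W_\Delta\Gamma$. Let $u,z,v$ be consecutive on a cycle of the support, where $z$ is not an attachment vertex. For $x\notin T$, row $x$ of $S$ is zero. By Lemma 4 we get $S_{zx}=0$, that is, $\Gamma_{ux}=\Gamma_{vx}$. In particular $\Gamma_{xv}=0$ for every neighbor $x\notin T$ of $u$. But (4.4) is positive by Lemma 3. Therefore

$$u\text{ has a neighbor }x\in T\text{ with }\Gamma_{xv}>0 . \tag{4.5}$$

Such an $x$ is neither $v$ nor a neighbor of $v$. This is impossible if the support is a 4-cycle. It is also impossible if the support contains a triangle, as we see by taking $v$ to be its attachment vertex.

In the remaining cases choose consecutive vertices $u',u,z,v,v'$ on a cycle of the support. We require that none of $u,z,v$ is an attachment vertex, and that $z$ is an end of the chord if there is one. Then $u$ and $v$ each have exactly two neighbors in $T$. Applying (4.5) in both directions gives $\Gamma_{u'v}>0$ and $\Gamma_{v'u}>0$. Now

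$$S_{uv}=\frac{\Delta_{uu'}\Gamma_{u'v}}{d_u},\qquad S_{vu}=\frac{\Delta_{vv'}\Gamma_{v'u}}{d_v},\qquad\Delta_{uu'}=-\Delta_{vv'} .$$

So $S_{uv}$ and $S_{vu}$ have opposite signs, contradicting Lemma 4. □

### 4.4 Opening a Spectral Gap on an Odd Cycle

An odd cycle has no degree-preserving direction. We will prescribe the motion of its eigenvalues and then recover the weights.

Let $N=D^{-1/2}WD^{-1/2}$. Its eigenvalues $z_i=1-\lambda_i$ lie in $(-1,1]$ and sum to zero. Let $\tau$ be the product of its entries around the cycle. Expanding the determinant gives

$$\det(zI-N)=\chi(z)-2\tau,$$

where the weighted matching polynomial $\chi$ is monic and odd of degree $n$. The **discriminant** of $N$ is $Q=\chi/2\tau$. The roots of $Q-1$ are the $z_i$, and the roots of $Q+1$ are the $-z_i$. In particular, the critical points of $Q$ are real and lie in $(-1,1)$.

A real-rooted polynomial $g$ has $(g'/g)'<0$ away from its roots. Apply this to $Q-1$ and $Q+1$. Every critical point $\zeta$ of $Q$ then satisfies

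$$Q''(\zeta)<0\text{ and }Q(\zeta)\ge1,\qquad\text{or}\qquad Q''(\zeta)>0\text{ and }Q(\zeta)\le-1 . \tag{4.6}$$

Thus $0$ is not critical, and the roots of $Q-1$ are at most double. Let $\gamma$ be the least positive critical point, and define

$$\nu(z)=\frac{z(1-z^2)}{z^2-\gamma^2},\qquad R=-\nu Q',\qquad Q_t=Q+tR .$$

The function $R$ is an odd polynomial of degree $n$. It vanishes at $1$ and at all critical points other than $\pm\gamma$. By (4.6), the value $R(\pm\gamma)=\frac12(\gamma^2-1)Q''(\pm\gamma)$ has the sign of $Q(\pm\gamma)$. So for $t\ge0$ we have $|Q_t|\ge1$ at every critical point of $Q$.

**Lemma 6.** *For small $t>0$ there is a weighting $w_t$ of the cycle with discriminant $Q_t$ and $|w_t-w|=O(\sqrt t)$.*

*Proof.* Number the vertices $0,\dots,n-1$ around the cycle. Let $J$ be $N$ with vertex $0$ deleted, and let $\pi$ be its characteristic polynomial. As $J$ is a Jacobi matrix of even order with zero diagonal, $\pi$ is even and has simple roots. For a root $\xi$ with unit eigenvector $e$, put

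$$\alpha_\xi=N_{01}^2e_1^2,\qquad\beta_\xi=N_{0,n-1}^2e_{n-1}^2 .$$

These numbers are positive and unchanged under $\xi\mapsto-\xi$.

The corner entry of $(zI-J)^{-1}$ is $\tau/(N_{01}N_{0,n-1}\pi(z))$. Sorting matchings by their edge at vertex $0$ gives

$$\frac{\chi(z)}{\pi(z)}=z-\sum_\xi\frac{\alpha_\xi+\beta_\xi}{z-\xi}.$$

Taking residues in these two formulas,

$$\alpha_\xi\beta_\xi=\frac{\tau^2}{\pi'(\xi)^2},\qquad\alpha_\xi+\beta_\xi=-\frac{2\tau Q(\xi)}{\pi'(\xi)} . \tag{4.7}$$

This system has a real solution exactly when $|Q(\xi)|\ge1$.

We now perturb the data. If $|Q(\xi)|>1$ or $Q'(\xi)=0$, put $\xi_t=\xi$. Otherwise let $\xi_t=\xi+O(t)$ solve $Q_t(\xi_t)=Q(\xi)$. The new points are symmetric about $0$ and satisfy $|Q_t(\xi_t)|\ge1$. Let $\pi_t$ be the monic polynomial with these roots, and choose $\tau_t$ to make $2\tau_tQ_t$ monic. With the new data, (4.7) has positive solutions within $O(\sqrt t)$ of the old ones. Choose the same solution at $\xi_t$ and $-\xi_t$.

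A positive measure on $n-1$ points determines a Jacobi matrix through the three-term recurrence of its orthogonal polynomials. The dependence is smooth, and a symmetric measure gives a zero diagonal. Let $J_t$ be the matrix given by the new masses $\alpha$ at the points $\xi_t$. Extend it to a cycle matrix $N_t$ by setting $(N_t)_{01}=(\sum\alpha)^{1/2}$ and choosing the last entry to make the product around the cycle $\tau_t$.

The identities (4.7) also hold for $N_t$. The first shows that its numbers $\beta$ are the prescribed ones. The second shows that its matching polynomial agrees with $2\tau_tQ_t$ at $n-1$ points. Their difference has degree at most $n-2$, so they are equal.

Since $Q_t(1)=1$, the largest eigenvalue of $N_t$ is still $1$. Let $x=D^{1/2}\mathbf 1+O(\sqrt t)$ be its positive eigenvector. The weighting $w_t(uv)=(N_t)_{uv}x_ux_v$ has degrees $x_u^2$, so its normalized adjacency matrix is $N_t$. □

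*Proof of Theorem 1.* By Lemma 5 it remains to show that an odd cycle with $\lambda_k<1$ is unstable. Follow the roots of $Q_t-1$. A simple root $z$ moves with velocity $\nu(z)$. At a double root $z\ne\pm\gamma$, one copy stays fixed and the other moves with velocity $2\nu(z)$. The function $\nu$ is positive on $(\gamma,1)$ and negative on $(-1,-\gamma)$. Since $Q$ is monotone on $[-\gamma,\gamma]$, this interval holds at most one distinct root.

We claim that for $2\le l\le k$ the sum $z_1+\dots+z_l$ increases by at least a positive constant times $t$. Recall that $z_l>0$. There are three cases.

1. If $z_l>\gamma$, then none of the summands decreases, and $z_2$ has positive velocity.
2. If $z_l\le\gamma$ and $z_{l+1}<z_l$, then $z_{l+1},\dots,z_n$ lie below $-\gamma$. Their sum decreases at a positive rate, and the total remains zero.
3. If $z_l=z_{l+1}\le\gamma$, this double root is $\gamma$. As $Q''(\gamma)<0<R(\gamma)$, it splits into $\gamma\pm\Theta(\sqrt t)$. So $z_l$ increases, and the earlier summands do not decrease.

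Thus every partial sum $\lambda_2+\dots+\lambda_l$ with $l\le k$ drops by at least $c't$, for some $c'>0$. Since $h$ is concave and $\omega_2\ge\dots\ge\omega_k>0$, summation by parts gives

$$\Phi(w_t)-\Phi(w)\le\sum_{i=2}^k\omega_i\big(\lambda_i(w_t)-\lambda_i(w)\big)\le-c'\omega_2t .$$

By Lemma 6, $|w_t-w|^2=O(t)$. Hence $w$ is unstable. □

## 5 A Trap for the $k$-th Eigenvalue

By (3.2), we need an eigenspace on which every direction other than rescaling raises some Rayleigh quotient. §5.1 builds the graph. §5.2 shows that a direction which raises no quotient must act as zero on a large subspace. §5.3 shows that this subspace detects every direction other than rescaling.

### 5.1 The Graph and Its Eigenvectors

We begin with the Petersen graph. Its adjacency matrix $B$ has eigenvalues $3$, $1$ and $-2$. For $t\in\{1,-2\}$ let $\mathcal X_t$ be the space of symmetric matrices $X$ with $BX=tX$.

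**Lemma 7.** *The Petersen graph has the following properties.*

*I. For each $t\in\{1,-2\}$, every vector in $\mathbb R^{10}$ is the diagonal of a matrix in $\mathcal X_t$.*

*II. Suppose an edge function $x$ satisfies $\sum_{uv}x_{uv}X_{uv}=0$ for all $X\in\mathcal X_1$ with zero diagonal. Then $x_{uv}=y_u+y_v$ for a unique vertex function $y$.*

*Proof.* Let $\Pi_t$ be the projection onto the eigenspace of $t$. On equal, adjacent and nonadjacent pairs, the entries of $\Pi_1$ are $\frac12,\frac16,-\frac16$. Those of $\Pi_{-2}$ are $\frac25,-\frac4{15},\frac1{15}$. The entrywise squares of these matrices are

$$\tfrac1{36}(8I+\mathbf 1\mathbf 1^T)\quad\text{and}\quad\tfrac1{225}(35I+15B+\mathbf 1\mathbf 1^T).$$

Both are positive definite. The diagonal of $\Pi_t\,\mathrm{diag}(y)\,\Pi_t$ is the entrywise square applied to $y$, which proves I.

The Petersen graph has six perfect matchings, any two of which share exactly one edge. Their indicators have Gram matrix $4I+\mathbf 1\mathbf 1^T$, so they are independent. Each matching joins two disjoint pentagons. The function $\varphi$ equal to $1$ on one pentagon and $-1$ on the other satisfies $B\varphi=\varphi$.

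Testing $x$ against $\varphi\varphi^T-\varphi'\varphi'^T$ shows that $x$ has the same sum on all six matchings. The functions with this property form a space of dimension $15-5=10$. It contains the image of $y\mapsto(y_u+y_v)$, and this map is injective because the graph is connected and not bipartite. This proves II. □

Fix $r\ge3$ and put

$$\ell=9r(3r+1)(3r+2),\qquad b=9\ell,\qquad s=6\ell .$$

Form a graph $H$ from the cube $\{\pm1\}^r$ by replacing each vertex with a **cell** of $b$ vertices, and each edge with a complete bipartite graph. The vertices of $H$ are **sites**. Place $s$ **lamps** at each site. The state of a lamp is a vertex of the Petersen graph.

A vertex of $G$ is a pair $(j,z)$, where $j$ is a site and $z$ lists the states of all lamps. There are two kinds of edges. A **walk edge** moves $j$ along an edge of $H$. A **lamp edge** moves the state of one lamp at site $j$ along a Petersen edge.

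The graph $G$ is connected. Consider the automorphisms generated by those of the cube, permutations within cells, permutations of the lamps at a site, and Petersen automorphisms of single lamps. Sites carry their lamps with them. This group is transitive on vertices, on walk edges, and on lamp edges.

Give all edges weight $1$. Since $3s=2b$, the degree is $d=(r+2)b$. Put

$$\mu=\frac r{r+2},\qquad\lambda=1-\mu,\qquad\mathcal E=\ker(W-\mu dI).$$

We use two subspaces of $\mathcal E$, both invariant under the group. Let $\mathcal E_0$ be spanned by the $r$ cube coordinates of the site. These have adjacency eigenvalue $(r-2)b+3s=\mu d$, as required. Let $\mathcal E_1$ consist of the vectors in $\mathcal E$ that have mean zero in each lamp coordinate. Finally, let $k$ be the number of normalized Laplacian eigenvalues that are at most $\lambda$, so that $\lambda_k=\lambda<\lambda_{k+1}$.

Call a function $\psi$ on the sites **admissible** if $\psi=3r\mathbf 1+x+x'$, where each of $x$ and $x'$ is zero or the indicator of $\ell$ sites in one cell.

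**Lemma 8.** *If $\psi$ is admissible, then*

$$n_j=\frac13\Big(s-\frac{(L_H\psi)_j}{\psi_j}\Big)$$

*is an integer in $[0,s]$ for every site $j$. Give each lamp $a$ a label $t_a\in\{1,-2\}$, using the label $-2$ exactly $n_j$ times at site $j$. If $B\varphi_a=t_a\varphi_a$ for all $a$, then*

$$f(j,z)=\psi_j\prod_a\varphi_a(z_a)$$

*belongs to $\mathcal E_1$.*

*Proof.* The values of $\psi$ lie in $\{3r,3r+1,3r+2\}$, and $H$ has degree $rb$. So $|(L_H\psi)_j|/\psi_j\le2b/3=s$. The sum of $\psi$ over any cell is divisible by $\ell$, hence by $3\psi_j$. Thus $(L_H\psi)_j/\psi_j$ is a multiple of $3$, as is $s$. This proves the first claim.

At site $j$, the walk edges multiply $f$ by $rb-(L_H\psi)_j/\psi_j$, and the lamp edges multiply it by $s-3n_j$. These factors sum to $rb=\mu d$. Each $\varphi_a$ has mean zero, so $f\in\mathcal E_1$. □

### 5.2 Balancing the Two Kinds of Edges

For a direction $\Delta$ write $Z_\Delta=L_\Delta-\lambda D_\Delta=\mu D_\Delta-W_\Delta$.

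**Lemma 9.** *If $f^TZ_\Delta f\le0$ for all $f\in\mathcal E$, then $f^TZ_\Delta g=0$ for all $f,g\in\mathcal E_1$.*

*Proof.* For $i=0,1$ and an edge $e=uv$ put

$$\theta_i(e)=\sum_f\big(\mu f(u)^2+\mu f(v)^2-2f(u)f(v)\big),$$

where $f$ runs over an orthonormal basis of $\mathcal E_i$. The trace of the form $Z_\Delta$ on $\mathcal E_i$ is $\sum_e\Delta_e\theta_i(e)$. By symmetry, $\theta_i$ is constant on walk edges and constant on lamp edges. Taking $\Delta=\mathbf 1$ shows that $\sum_e\theta_i(e)=0$.

Vectors in $\mathcal E_0$ do not change along lamp edges. Since $\mu<1$, we have $\theta_0<0$ there. The lamp edges are partitioned into copies of the Petersen graph, and a vector in $\mathcal E_1$ restricts on each copy to a vector $g$ of mean zero. That copy contributes

$$3\mu|g|^2-g^TBg\ge(3\mu-1)|g|^2 .$$

Since $\mu>1/3$ and $\mathcal E_1\ne0$, we have $\theta_1>0$ on lamp edges.

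Choose $\eta>0$ so that $\theta_1+\eta\theta_0$ vanishes on lamp edges. Its total is zero, so it vanishes on walk edges too. Hence a positive combination of the two traces is zero for every $\Delta$. Under the hypothesis both traces are nonpositive, so both vanish. A semidefinite form with zero trace is zero. □

### 5.3 The Eigenspace Determines the Weights

**Lemma 10.** *If $f^TZ_\Delta g=0$ for all $f,g\in\mathcal E_1$, then $\Delta$ is constant.*

*Proof.* Put $Z=-Z_\Delta$, so that $Z$ has entry $\Delta_e$ on each edge $e$. Take an admissible $\psi$ and labels $t_a$ as in Lemma 8. By multilinearity,

$$\Big\langle Z,\ \psi\psi^T\otimes\bigotimes_aX_a\Big\rangle=0\qquad\text{for all }X_a\in\mathcal X_{t_a}, \tag{5.1}$$

where the bracket is the entrywise inner product. When $\psi$ is constant we have $n_j=s/3$, so both labels occur at every site.

*Step 1: one lamp.* Fix a lamp $a$, and take $\psi$ constant with $t_a=1$. Let $X_a$ have zero diagonal. By Lemma 7(I), the diagonals of the other factors can be indicators of any prescribed states. Then (5.1) involves only the fifteen edges that move lamp $a$ while the other lamps are in those states. By Lemma 7(II), there is a function $y_a(z)$ such that

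$$\Delta_e=y_a(z)+y_a(z')$$

on every edge $e$ from $(j,z)$ to $(j,z')$ that moves lamp $a$.

*Step 2: the lamps at one site.* Fix $z$, and let the diagonal of every $X_a$ be the indicator of $z_a$. The edges moving a lamp $a$ at site $j$ contribute $2\psi_j^2t_ay_a(z)$ to (5.1). This follows from $BX_a=t_aX_a$, since for any function $y$ on the Petersen graph,

$$\sum_u\sum_{v\sim u}(y_u+y_v)(X_a)_{uv}=2t_a\sum_uy_u(X_a)_{uu}.$$

Let $Z^z$ be the principal submatrix of $Z$ on the vertices with lamp states $z$. Equation (5.1) becomes

$$\psi^TZ^z\psi+2\sum_j\psi_j^2\sum_{a\text{ at }j}t_ay_a(z)=0 . \tag{5.2}$$

Take $\psi$ constant, give two lamps at one site different labels, and then exchange those labels. Subtracting the two instances of (5.2) shows that $y_a(z)$ is the same for all lamps at site $j$. Call this value $y(j,z)$.

*Step 3: the walk edges.* Let $Y=\mathrm{diag}(y)$ and

$$\tilde Z=Z-Y(W-\mu dI)-(W-\mu dI)Y .$$

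This matrix also vanishes as a form on $\mathcal E_1$. It is supported on the diagonal and the walk edges. The analogue of (5.2) therefore reads $\psi^T\tilde Z^z\psi=0$ for all admissible $\psi$.

Apply this to $3r\mathbf 1$, $3r\mathbf 1+x$, $3r\mathbf 1+x'$ and $3r\mathbf 1+x+x'$. The mixed difference gives $x^T\tilde Z^zx'=0$. Since $0<\ell<b$, the indicators of $\ell$-subsets of cells span all functions on the sites. Thus $\tilde Z=0$.

*Step 4: the degrees.* The off-diagonal entries of $\tilde Z=0$ say that $\Delta_{uv}=y_u+y_v$ on every edge of $G$. Hence $D_\Delta\mathbf 1=dy+Wy$. The diagonal entries say that $D_\Delta\mathbf 1=2dy$. So $Wy=dy$. As $G$ is connected, $y$ is constant, and so is $\Delta$. □

*Proof of Theorem 3.* Deleting the lamp edges leaves disjoint copies of $H$ and can only lower the eigenvalues of $L$. The Laplacian $L_H$ has eigenvalues $2bi$ with multiplicity $\binom ri$ on functions constant on cells. Its remaining eigenvalues equal $rb$. So exactly $r+1$ of its $2^rb$ eigenvalues are at most $\lambda d=2b$. Consequently

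$$\frac kn\le\frac{r+1}{2^rb}\le2^{-r}.$$

Flipping the first cube coordinate gives a perfect matching of $G$. Add edges to it until exactly $k$ components remain. Sending the weights of all other edges to zero sends $\lambda_k$ to zero, and no vertex becomes isolated. This proves I.

Let $\Delta\ne0$ have sum zero. By Lemmas 9 and 10, the form $Z_\Delta$ is positive on some vector of $\mathcal E$. The maximum in (3.2) is continuous and positively homogeneous in $\Delta$. By compactness it is at least $2c|\Delta|$ for some $c>0$. For small $|\Delta|$ the error term is at most $c|\Delta|$, which proves II.

Finally, $(k-1)^{-1/p}\lambda_k\le\|w\|_{k,p}\le\lambda_k$. Take any small closed ball around $\mathbf 1$ among the weightings with the same total weight. By II, for large $p$ the norm is greater everywhere on its boundary than at its center. Its minimum over the ball is therefore interior. By scale invariance, that point is a local minimum among all weightings. This proves III. □

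These graphs are very large, and so is $k$. Some growth of $k$ is unavoidable.

**Observation 1.** *If $w$ is a strict local minimum of $\lambda_k$ up to rescaling, then $G$ has at most $k(k+1)/2$ edges.*

*Proof.* With more edges, there is a nonzero $\Delta$ for which the form $L_\Delta-\lambda_kD_\Delta$ vanishes on the span of $f_1,\dots,f_k$. Evaluating at $f_1$ shows that $\Delta$ is not a multiple of $w$. The Ritz bound then gives $\lambda_k(w+t\Delta)\le\lambda_k(w)$ for small $t$. □

## References

[1] E. Andreotti, D. Edelmann, N. Guglielmi, and C. Lubich. Graph partitioning using matrix differential equations. arXiv:1712.05993, 2017.

[2] H. Assumpção, G. Coutinho, and C. Godsil. Total conformal rigidity in graphs. arXiv:2605.08508, 2026.

[3] R. Eldan, M. Z. Rácz, and T. Schramm. Braess's paradox for the spectral gap in random graphs and delocalization of eigenvectors. *Random Structures & Algorithms*, 50, 2017.

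[4] A. El Soufi and S. Ilias. Laplacian eigenvalue functionals and metric deformations on compact manifolds. *Journal of Geometry and Physics*, 58, 2008.

[5] W. E. Ferguson. The construction of Jacobi and periodic Jacobi matrices with prescribed spectra. *Mathematics of Computation*, 35, 1980.

[6] T. Kato. *Perturbation Theory for Linear Operators*. Springer, 2nd edition, 1976.

[7] T. Kennedy and E. H. Lieb. Proof of the Peierls instability in one dimension. *Physical Review Letters*, 59, 1987.

[8] H. B. Lawson and J. Simons. On stable currents and their application to global problems in real and complex geometry. *Annals of Mathematics*, 98, 1973.

[9] J. D. Lee, M. Simchowitz, M. I. Jordan, and B. Recht. Gradient descent only converges to minimizers. In *COLT*, 2016.

[10] F. Lehner, M. Neuhauser, and W. Woess. On the spectrum of lamplighter groups and percolation clusters. *Mathematische Annalen*, 342, 2008.

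[11] L. Lovász and M. D. Plummer. *Matching Theory*. North-Holland, 1986.

[12] G. L. Miller and D. Tolliver. Graph partitioning by spectral rounding: Applications in image segmentation and clustering. Manuscript, December 2007. Conference version in *CVPR*, 2006.

[13] F. Nie, X. Wang, M. I. Jordan, and H. Huang. The constrained Laplacian rank algorithm for graph-based clustering. In *AAAI*, 2016.

[14] R. Petrides. Geometric spectral optimization on surfaces. arXiv:2410.13347, 2024.

[15] J. Shi and J. Malik. Normalized cuts and image segmentation. *PAMI*, 22, 2000.

[16] S. Steinerberger and R. R. Thomas. Conformally rigid graphs. *Journal of Graph Theory*, 2025.

[17] P. van Moerbeke. The spectrum of Jacobi matrices. *Inventiones Mathematicae*, 37, 1976.
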